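\documentclass{amsart}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title[Order-preserving regularization of convex functions]
{Order-preserving regularization of convex functions on
Cartan-Hadamard manifolds: the optimality of inf-convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove that a finite-dimensional Cartan-Hadamard manifold carries a
local, order-preserving operator (linear or not) which turns
$1$-Lipschitz convex functions into nearby $C^2$ convex functions if
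and only if it is flat. Thus, on all other Cartan-Hadamard manifolds,
no such operator can raise to $C^2$ the local $C^{1,1}$ smoothness
given by inf-convolution.
\end{abstract}

\maketitle

\section{Introduction and main results}

A regularization method is often worth more than an approximation
theorem. It treats all functions at once, so that inequalities between
functions pass to their regularizations, and it computes each new
value from nearby data. For convex functions on $\R^n$ these
advantages cost nothing: convolution with a nonnegative mollifier is
local, preserves order and convexity, and yields $C^\infty$ functions.

On Riemannian manifolds two local, order-preserving methods are in
common use. The first is the Riemannian convolution of Greene and Wu
\cite{GW1,GW2}. It yields $C^\infty$ functions, but in general it
preserves convexity only up to a small error. This is enough when some
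strict convexity is available, as in \cite{GW2,PP}.

The second is the inf-convolution
$$
f_\lambda(x)=\inf_{y\in M}\Big\{f(y)+\frac{1}{2\lambda}d(x,y)^2\Big\}.
$$
Azagra and Ferrera \cite{AF1} proved that if $M$ is a Cartan-Hadamard
manifold and $f$ is convex, then $f_\lambda$ is convex and $C^1$. In
finite dimensions $f_\lambda$ is even locally $C^{1,1}$ (see
\cite{AF2} and \cite[Lemma 10]{CB}), but it need not be $C^2$. This
method has been used in the study of total curvature \cite{GS} and in
lower bounds for geodesically convex optimization \cite{CB}.

Each method thus lacks something that the other one has. One may hope
to combine them, since in negative curvature inf-convolution creates
extra convexity, which might absorb the error of a subsequent
mollification. Can this, or any other local and order-preserving
procedure, produce convex functions of class $C^2$? To make the
question precise, let $M$ be a finite-dimensional Cartan-Hadamard
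manifold with a base point $x_0$, and let $\cC(M)$ be the set of
$1$-Lipschitz convex functions on $M$.

\begin{defn}\label{regularizer}
A {\em regularizer of range $r>0$} is a map $T$ which assigns to every
$f\in\cC(M)$ a convex function $Tf:M\to\R$, in such a way that:
\begin{enumerate}
\item[(R1)] if $f\le g$ then $Tf\le Tg$;
\item[(R2)] if $f=g$ on the ball $B(x,r)$ then $Tf(x)=Tg(x)$;
\item[(R3)] for each $f$, $Tf(x)-f(x)=o(d(x,x_0))$ as
$d(x,x_0)\to\infty$.
\end{enumerate}
\end{defn}

We do not ask $T$ to be linear or continuous, nor to commute with
isometries or with the addition of constants. Condition (R3) holds if
$Tf-f$ is bounded. For instance, $f\mapsto f_\lambda$ is a regularizer
of range $2\lambda$, with $f-\lambda/2\le f_\lambda\le f$. Our main
result (Theorem \ref{main} below) is the following, where
$d_C=d(\cdot,C)$.

\smallskip

{\em If $M$ is not flat, then for every $r>0$ there are a compact
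convex set $C$ and a geodesic ray in $M$ such that, for every
regularizer $T$ of range $r$ and all but countably many $a\in\R$, the
function $T(d_C+a)$ is twice differentiable at no point of the ray.}

\smallskip

Consequently (see Corollary \ref{equivalence}):

\smallskip

{\em $M$ has a regularizer with values in $C^2(M)$ if and only if $M$
is isometric to Euclidean space.}

\smallskip

There is no assumption on rank or curvature bounds, and $r$ need not
be small. It is enough that one tangent plane have negative curvature.

The closest negative results that we know are of a different kind.
Smith \cite{Smith} found manifolds on which a particular convex
function has no smoother convex approximations (see \cite{Az} for more
on that problem). Our function $d_C$, on the contrary, is a uniform
limit of $C^\infty$ convex functions. Ishige, Takatsu and Tokunaga
\cite{ITT} showed that the Dirichlet heat flow on a totally convex
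domain preserves no concavity property unless the domain is flat. That
theorem concerns one specific linear evolution. The idea of describing
smoothing procedures by comparison and locality axioms is familiar
from \cite{AGLM}. The mechanism of our proof has an analogue in weak
KAM theory, where the differential of a critical subsolution is
prescribed on the Aubry set, and subsolutions can be made $C^{1,1}$
but not always $C^2$ \cite{Bernard}.

In Section 2 we show that a regularizer cannot change the gradient of
a distance function along a ray where a Busemann function touches it
from above. It then remains to build a convex set having so many of
these rays that their directions fit no twice differentiable function.
The difficulty is that horospheres may be nowhere strictly convex, so
that they cannot be freely perturbed. In Section 3 we study their
degenerate directions, and in Section 4 we carry out the construction.
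In Section 5 we apply the result to compact manifolds, give an
explicit example in the hyperbolic plane, and show that (R3) is sharp:
$C^\infty$ smoothness is attainable if the error may grow linearly
with an arbitrarily small slope.

\section{General properties of regularizers}

From now on $M$ is a Cartan-Hadamard manifold of dimension $n<\infty$,
and balls are closed. Let $\pi:SM\to M$ be the unit tangent bundle,
and let $\gamma_w$ be the geodesic with initial velocity $w$. We
identify a vector of $T_wSM$ with the Jacobi field $J$ that it induces
along $\gamma_w$, and with the pair $(J(0),J'(0))$. We use the
Busemann functions
$$
b_w(x)=\lim_{s\to+\infty}\big(d(x,\gamma_w(-s))-s\big),
\qquad\text{so that}\quad b_w(\gamma_w(t))=t.
$$
The following facts are standard; see \cite{Ballmann,HI}.
\begin{enumerate}
\item[(F1)] The distance is convex on $M\times M$, and
$\nabla^2d(x,\cdot)^2\ge2$. The maps $\exp_x^{-1}$ and the projections
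onto closed convex sets are $1$-Lipschitz. The norm of a Jacobi field
is convex, and a Jacobi field of constant norm on an interval is
parallel there. Two {\em parallel} geodesics (that is, complete
geodesics at bounded distance) bound a flat totally geodesic strip,
possibly of width zero.
\item[(F2)] The function $b_w$ is convex and $C^2$, and
$|\nabla b_w|=1$. Its gradient lines are the unit speed geodesics
which stay at bounded distance from $\gamma_w$ for $t\le0$. If
$w'=\nabla b_w(x)$ then $b_{w'}=b_w-b_w(x)$. Both $b_w(x)$ and
$\nabla b_w(x)$ are continuous in $(w,x)$.
\item[(F3)] We have $\nabla^2b_w(\pi w)\,e=J'(0)$, where $J$ is the
unique Jacobi field along $\gamma_w$ which is bounded for $t\le0$ and
has $J(0)=e$.
\end{enumerate}
By (F3) and Rauch's theorem, the Hessians of $b_w$ and of
$d(\cdot,\gamma_w(-s))$ at $\pi w$ differ by at most $1/s$. Together
with (F2), this shows that $\nabla^2b_w(x)$ is also continuous in
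$(w,x)$.

We also recall that if $u$ is $1$-Lipschitz and $u(\gamma_w(t))-t$ is
constant on an open interval, then on that interval $u$ is
differentiable at $\gamma_w(t)$ and
\begin{equation}\label{calibrated}
\nabla u(\gamma_w(t))=\dot\gamma_w(t).
\end{equation}
Indeed, $u$ is touched there from above and from below by distance
cones with vertices on $\gamma_w$.

\begin{lem}\label{basic}
Let $T$ be a regularizer of range $r$, and let $f,g\in\cC(M)$.
\begin{enumerate}
\item If $f\le g$ on $B(x,r)$ then $Tf(x)\le Tg(x)$.
\item $Tf$ is $1$-Lipschitz.
\item For each $w\in SM$ there is a nondecreasing function
$\theta_w:\R\to\R$ such that $T(b_w+a)(\gamma_w(t))=\theta_w(a)+t$ for
all $a,t\in\R$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) The function $h=\max\{f,g\}$ is in $\cC(M)$ and equals $g$ on
$B(x,r)$. Hence $Tf(x)\le Th(x)=Tg(x)$.

(2) For any $w$, the slopes of the convex function $Tf\circ\gamma_w$
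are at most $\lim_{t\to+\infty}Tf(\gamma_w(t))/t$, which is at most
$1$ by (R3).

(3) The function $t\mapsto T(b_w+a)(\gamma_w(t))-t$ is convex, and it
is $o(|t|)$ as $t\to\pm\infty$. So it is constant, and by (R1) the
constant is nondecreasing in $a$.
\end{proof}

For a fixed $r$, let us say that $f\in\cC(M)$ is {\em pinned along $w$
at time} $t_0\ge0$ if
$$
f(\gamma_w(t))=t\ \text{ for all }t\ge0,
\qquad\text{and}\qquad f\le b_w\ \text{ on }B(\gamma_w(t_0),r).
$$

\begin{prop}[Rigidity]\label{rigidity}
Let $T$ be a regularizer of range $r$, and let $f$ be pinned along $w$
at time $t_0$. If $\theta_w$ is continuous at $a$, then $u=T(f+a)$
satisfies $\nabla u(\gamma_w(t))=\dot\gamma_w(t)$ for all $t>t_0$.
\end{prop}
\begin{proof}
The function $\phi(t)=u(\gamma_w(t))-t$ is convex, and it is $o(t)$ as
$t\to+\infty$, so it is nonincreasing. By Lemma \ref{basic},
$\phi(t_0)\le\theta_w(a)$.

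Put $q=\gamma_w(1)$ and $e=\dot\gamma_w(1)$. Then $\nabla f(q)=e$ by
\eqref{calibrated}. Let $t>r$, $x\in B(\gamma_w(1+t),r)$ and
$y=\exp_q^{-1}x$. Since $|y-te|\le r$, we have
$\langle y,e\rangle\ge t-r$ and $|y|^2-\langle y,e\rangle^2\le r^2$.
As $b_w$ is $1$-Lipschitz and $f$ is convex,
$$
b_w(x)-f(x)\le(1+|y|)-(1+\langle y,e\rangle)\le\frac{r^2}{2(t-r)}.
$$
Given $\varepsilon>0$, Lemma \ref{basic} therefore yields
$\phi(t)\ge\theta_w(a-\varepsilon)$ for all large $t$, and hence for
all $t$. Letting $\varepsilon\to0$ we get $\phi=\theta_w(a)$ on
$[t_0,\infty)$. Since $u$ is $1$-Lipschitz, \eqref{calibrated}
applies.
\end{proof}

\section{Families of parallel geodesics}

For $w\in SM$, let $E(w)\subset T_{\pi w}M$ be the space of initial
values of the parallel Jacobi fields along $\gamma_w$. It contains
$w$, and by (F3) it lies in the kernel of $\nabla^2b_w(\pi w)$. Let
$P(w)$ be the union of all geodesics parallel to $\gamma_w$. Put
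$$
k=\min_{w\in SM}\dim E(w),\qquad m=n-k,\qquad
\cR=\{w\in SM:\dim E(w)=k\}.
$$
We have $m=0$ exactly when $M$ is flat. {\em In this section and the
next one we assume that $m\ge1$.}

Write $e(t)$ for the parallel translate of $e$ along $\gamma_w$. The
kernel of the quadratic form
$$
Q_{w,L}(e)=\int_{-L}^{L}|R(e(t),\dot\gamma_w)\dot\gamma_w|^2\,dt
$$
decreases with $L$, and equals $E(w)$ for large $L$. If $w\in\cR$ and
$L$ is such a number, then $\dim\ker Q_{w',L}\le k$ for $w'$ near $w$,
and therefore $\ker Q_{w',L}=E(w')$. Thus $\cR$ is open and $E$ is a
smooth vector bundle over $\cR$. Moreover, a single $L$ serves for all
$w$ in a given compact subset of $\cR$.

The next lemma is essentially due to Ballmann, Brin and Eberlein
\cite{BBE}; see also \cite[Section IV.4]{Ballmann}. We include a proof
to make clear that no group of isometries is needed. It uses an
elementary property of convex functions:
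\begin{enumerate}
\item[(S)] A continuous convex function on a closed Euclidean strip
which is bounded on one boundary line is constant on the other one.
\end{enumerate}

\begin{lem}\label{parallel}
If $w\in\cR$, then $P(w)=\exp_{\pi w}E(w)$ is a complete totally
geodesic submanifold, and $\nabla b_w$ restricts to a parallel tangent
field on it. For $x\in P(w)$ we have $\nabla b_w(x)\in\cR$ and
$T_xP(w)=E(\nabla b_w(x))$.
\end{lem}
\begin{proof}
The flat strips of (F1) show that $P(w)\subset\exp E(w)$. Take a local
frame of $E$ near $w$ and lift it to $k$ horizontal vector fields on
$SM$. Along their integral curves geodesics vary by parallel Jacobi
fields, so they remain parallel to each other. Composing the $k$ flows
and projecting to $M$, we get an immersion of a neighborhood of
$0\in\R^k$ with image in $P(w)$. Hence $P(w)$ contains a neighborhood
of $\pi w$ in $\exp E(w)$.

For $w\in SM$ and $e\in T_{\pi w}M$, let $\sigma(s)=\exp(se)$ and let
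$w(s)$ be the parallel translate of $w$ along $\sigma$. Then
$\Psi_s(w,e)=(w(s),\dot\sigma(s))$ is a complete smooth flow. Consider
the submanifold $\cE=\{(w,e):w\in\cR,\ e\in E(w)\}$. If $(w,e)\in\cE$
and $|s|$ is small, the preceding paragraph puts $\sigma(s)$ in a flat
strip along $\gamma_w$, so $\Psi_s(w,e)\in\cE$. Hence $\Psi$ is
tangent to $\cE$ and induces a local flow on it. As long as an orbit
stays in $\cE$ the geodesics $\gamma_{w(s)}$ are parallel, and
$(s,t)\mapsto\gamma_{w(s)}(t)$ is an affine map into a flat strip.

We claim that this local flow is complete. Otherwise, after rescaling
$e$, some orbit first leaves $\cE$ at $s=1$. By continuity
$\dot\sigma(1)\in E(w(1))$, so $\dim E(w(1))>k$. Extend $e$ to a local
section $e(\cdot)$ of $E$, and let $w'(s)$ be the first component of
$\Psi_s(w',e(w'))$. For $\xi\in T_wSM$ let $J_\xi(s,t)$ be the
derivative of $w'\mapsto\gamma_{w'(s)}(t)$ in the direction $\xi$.
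Given $s_0<1$, the orbits with $w'$ close to $w$ stay in $\cE$ for
$0\le s\le s_0$. So $J_\xi$ is a Jacobi field along every segment in
$[0,1)\times\R$, and $|J_\xi|$ is convex on $[0,1]\times\R$. By (S)
and (F1), if $J_\xi(1,\cdot)$ is parallel then so is $J_\xi(0,\cdot)$.
Now $\xi\mapsto J_\xi(1,\cdot)$ is a linear map
$T_wSM\to T_{w(1)}SM$ between spaces of equal dimension, so the
preimage of a subspace has at least the dimension of that subspace.
This gives $\dim E(w)\ge\dim E(w(1))>k$, a contradiction.

It follows that $P(w)=\exp E(w)$, and that
$\nabla b_w(\sigma(s))=w(s)\in\cR$ for all $s$ and all $e\in E(w)$.
Since $P(w(s))=P(w)$, the same conclusions hold at every point of
$P(w)$, which proves the lemma.
\end{proof}

\begin{lem}\label{choice}
For every $\rho>0$ there is $v\in\cR$ such that
$\ker\nabla^2b_v(x)=T_xP(v)$ for all $x\in P(v)\cap B(\pi v,\rho)$.
\end{lem}
\begin{proof}
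Take $v_0\in\cR$, and choose $L$ so that $\ker Q_{w,L}=E(w)$ for all
$w=\nabla b_{v_0}(x)$ with $x\in P(v_0)\cap B(\pi v_0,\rho)$. For such
a $w$, let $e\in\ker\nabla^2b_{v_0}(\gamma_w(L))$. By (F3), the Jacobi
field with $J(L)=e$ and $J'(L)=0$ is bounded on $(-\infty,L]$. There
$|J|^2$ is convex and bounded, and its derivative vanishes at $L$, so
it is constant. Thus $J$ is parallel on $(-\infty,L]$, and
$J(0)\in\ker Q_{w,L}$. Hence the kernel of
$\nabla^2b_{v_0}(\gamma_w(L))$ has dimension $k$. Since the flow of
$\nabla b_{v_0}$ acts on $P(v_0)$ by isometries, we can take
$v=\dot\gamma_{v_0}(L)$.
\end{proof}

We next describe how $P(w)$ moves with $w$. Fix $v\in\cR$ and write
$$
p=\pi v,\qquad P=P(v),\qquad b=b_v,\qquad U=\nabla^2b.
$$
For $w$ near $v$ choose linear isomorphisms $I_w:E(v)\to E(w)$,
depending smoothly on $w$, with $I_v$ the identity. For $x\in P$ put
$$
X(w,x)=\exp_{\pi w}(I_w\exp_p^{-1}x),\qquad
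V(w,x)=\nabla b_w(X(w,x)).
$$
Then $X(w,\cdot)$ is a diffeomorphism of $P$ onto $P(w)$, with
$X(v,x)=x$ and $V(w,p)=w$. By Lemma \ref{parallel}, $V(w,x)$ is a
parallel translate of $w$, and
$b_w(X(w,x))=\langle w,I_w\exp_p^{-1}x\rangle$. So both are smooth in
$(w,x)$.

Let $\cW_w\subset T_wSM$ consist of the Jacobi fields with $J(0)$ and
$J'(0)$ orthogonal to $E(w)$. This is a smooth distribution of rank
$2m$ on $\cR$. For $\xi\in\cW_v$ and $x\in P$, differentiate in the
variable $w$ to define
$$
Y_\xi(x)=\text{the component of $\partial_\xi X(\cdot,x)$ normal to $P$},
\qquad Z_\xi(x)=\nabla_\xi V(\cdot,x).
$$
Both are linear in $\xi$, and $(Y_\xi(p),Z_\xi(p))=\xi$.

\begin{lem}\label{jacobi}
With this notation:
\begin{enumerate}
\item If $w_\tau$ is a smooth curve near $v$, then
$\nabla_\tau V(w_\tau,x)$ is normal to $P(w_\tau)$ for all $x\in P$
whenever $\dot w_\tau\in\cW_{w_\tau}$.
\item $Y_\xi$ is a Jacobi field along every geodesic of $P$, and
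$Z_\xi=\nabla_{\nabla b}Y_\xi$.
\item If $0\ne y\perp E(v)$ and $\xi_0=(y,Uy)$, then
$Z_{\xi_0}=UY_{\xi_0}$ on $P$, and $Y_{\xi_0}$ vanishes nowhere.
\item For every such $\xi_0$ there is $\xi_1\in\cW_v$ with
\begin{equation}\label{pairing}
\langle Z_{\xi_0},Y_{\xi_1}\rangle-\langle Y_{\xi_0},Z_{\xi_1}\rangle=1
\quad\text{on all of }P.
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
(1) Along a curve $x(s)$ in $P$ we have $\nabla_sV=0$. So, for $e$
tangent to $P(w_\tau)$,
$$
\langle\nabla_s\nabla_\tau V,e\rangle
=\langle R(\partial_sX,\partial_\tau X)V,e\rangle
=\langle R(V,e)\partial_sX,\partial_\tau X\rangle=0,
$$
because $R(V,e)\partial_sX$ can be computed in the totally geodesic
submanifold $P(w_\tau)$, where $V$ is parallel. Thus the tangential
part of $\nabla_\tau V$ is a parallel field on $P(w_\tau)$. If
$\dot w_\tau\in\cW_{w_\tau}$, it vanishes for $x=p$.

(2) Let $w_0=v$ and $\dot w_0=\xi$. Any geodesic of $P$ can be varied
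through geodesics of $P(w_\tau)$. The normal part of the variation
field is $Y_\xi$, and it is a Jacobi field because $P$ is totally
geodesic. Applying this to the geodesics with initial velocities
$V(w_\tau,x)$, we see that the normal part of $Z_\xi$ is
$\nabla_{\nabla b}Y_\xi$. Its tangential part is zero by (1).

Before going on, note that for each $x\in P$ the map
\begin{equation}\label{iso}
\cW_v\to(T_xP)^\perp\oplus(T_xP)^\perp,\qquad
\xi\mapsto(Y_\xi(x),Z_\xi(x)),
\end{equation}
is an isomorphism. Indeed, if $\xi$ is in its kernel, then by (2)
$Y_\xi$ vanishes on the parallel to $\gamma_v$ through $x$. As
$|Y_\xi|$ is convex on $P$, (S) shows that $Y_\xi$ is a parallel
Jacobi field along $\gamma_v$. Being orthogonal to $E(v)$, it is zero
there, so $\xi=0$.

(3) The vector $\xi_0$ is tangent to the $C^1$ curve
$w_\tau=\nabla b(\exp_p\tau y)$. By (F2),
$V(w_\tau,x)=\nabla b(X(w_\tau,x))$. Differentiating, and using that
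$U$ vanishes on $TP$, we get $Z_{\xi_0}=UY_{\xi_0}$. Since \eqref{iso}
is injective, $Y_{\xi_0}$ has no zeros.

(4) Let $\xi\in\cW_v$. By (2), the $1$-form on $P$ given by
$$
\alpha(e)=\langle\nabla_eY_{\xi_0},Y_\xi\rangle
-\langle Y_{\xi_0},\nabla_eY_\xi\rangle
$$
is constant on the velocity of each geodesic. So its dual is a Killing
field of $P$, and hence a Jacobi field along each geodesic. As
$\nabla b$ is parallel on $P$, the function
$$
x\mapsto\ell_x(\xi):=\alpha(\nabla b(x))
=\langle Z_{\xi_0},Y_\xi\rangle(x)-\langle Y_{\xi_0},Z_\xi\rangle(x)
$$
is affine along the geodesics of $P$. It is also smooth, so
$e\mapsto\ell_{\exp_pe}$ is an affine map from $E(v)$ to the dual
space $\cW_v^*$. Since \eqref{iso} is an isomorphism, no $\ell_x$ is
zero. An affine subspace of $\cW_v^*$ which misses the origin lies in
a hyperplane of the form $\{\ell:\ell(\xi_1)=1\}$.
\end{proof}

\section{Which convex functions resist smoothing?}

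Fix $r>0$, put $\rho=2r+1$, and take $v$ as in Lemma \ref{choice}. We
keep the notation above, fix $\xi_0,\xi_1$ as in Lemma \ref{jacobi},
and write $F=P\cap B(p,\rho)$ and $F'=P\cap B(p,\rho+1)$. Our first
step is to push the functions $b_w$ down away from $P(w)$ without
losing convexity.

\begin{lem}\label{minorant}
There are $c,\delta>0$ and a neighborhood $\cU\subset\cR$ of $v$ with
the following property. For every $w\in\cU$ the open convex set
$$
\Omega=\{y\in M: d(y,p)<\rho,\ d(y,P)<\delta\}
$$
contains $\pi w$, and carries a convex function $g_w$ such that
$$
g_w(\pi w)=0,\qquad g_w\le\beta_w:=b_w-c\,d_{P(w)}^2.
$$
\end{lem}
\begin{proof}
Choose linear isomorphisms $L_w:\R^m\to E(w)^\perp$ depending smoothly
on $w$, and put $\nu_w(z)=\nabla b_w(\exp_{\pi w}L_wz)\in SM$. Let
$\tilde\nu_w$ be the first order Taylor polynomial of $\nu_w$ at
$z=0$, in a fixed chart of $SM$ around $v$. Since $\nabla^2b_w(x)$ is
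continuous in $(w,x)$, the map $\tilde\nu_w$ depends continuously on
$w$ in the $C^\infty$ topology, and the distance from $\nu_w(z)$ to
$\tilde\nu_w(z)$ is $o(|z|)$. This estimate and the following ones are
uniform for $w$ near $v$ and $x\in F'$.

Define $\Theta_w(x,z)=X(\tilde\nu_w(z),x)$. We have $\Theta_v(x,0)=x$,
and by Lemma \ref{jacobi}(3) the differential of $\Theta_v$ is
invertible along $P\times\{0\}$. So there is a ball $B_0$ around
$0\in\R^m$ such that, for $w$ near $v$, $\Theta_w$ embeds
$F'\times B_0$ and its image contains a fixed neighborhood $O$ of $F$.
Let $z_w:O\to\R^m$ be the second component of $\Theta_w^{-1}$. It
depends continuously on $w$ in $C^2$, and $z_w(\pi w)=0$. Its fibers
are open pieces of the totally geodesic submanifolds
$P(\tilde\nu_w(z))$, so $\nabla^2z_w$ vanishes on pairs of vectors of
$\ker dz_w$.

Let $e$ be a unit vector at a point $y=\Theta_w(x,z)\in O$, and let
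$e'$ be its component orthogonal to $\ker dz_w$. For some constant $A$
we then have
\begin{equation}\label{zbounds}
|dz_w(e)|+|\nabla^2z_w(e,e)|\le A|e'|,\qquad d_{P(w)}(y)\le A|z|.
\end{equation}
Put $\psi=\rho^2+1-d(p,\cdot)^2$ and $h_w=\psi|z_w|^2$. Using
$\nabla^2\psi\le-2$, \eqref{zbounds} and Young's inequality, we find a
constant $A'>0$ such that
\begin{equation}\label{hessh}
\begin{split}
\nabla^2h_w(e,e)&=|z|^2\nabla^2\psi(e,e)+4\,d\psi(e)\,z\cdot dz_w(e)\\
&\qquad+2\psi|dz_w(e)|^2+2\psi\,z\cdot\nabla^2z_w(e,e)\\
&\le-|z|^2+A'|e'|^2.
\end{split}
\end{equation}

We now bound $\nabla^2b_w$ from below. By Lemma \ref{choice} and
continuity, if $O$ is small and $w$ is close to $v$, then
$\nabla b_w(y)$ stays in a compact subset of $\cR$ and
$$
\nabla^2b_w(e,e)\ge2c_0\operatorname{dist}\big(e,E(\nabla b_w(y))\big)^2
$$
for some $c_0>0$. The point $y^*=X(\nu_w(z),x)$ is at distance
$o(|z|)$ from $y$, and $V(\nu_w(z),x)=\nabla b_w(y^*)$ by (F2). Hence
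the vectors $V(\tilde\nu_w(z),x)$ and $\nabla b_w(y)$ differ by
$o(|z|)$. As $\ker dz_w(y)=E(V(\tilde\nu_w(z),x))$ and $E$ is smooth,
the angle between $\ker dz_w(y)$ and $E(\nabla b_w(y))$ is $o(|z|)$.
Therefore
\begin{equation}\label{hessb}
\nabla^2b_w(e,e)\ge c_0|e'|^2-o(|z|^2).
\end{equation}

Let $\varepsilon=c_0/A'$ and $g_w=b_w-\varepsilon h_w$. By
\eqref{hessh} and \eqref{hessb},
$\nabla^2g_w(e,e)\ge\varepsilon|z|^2-o(|z|^2)$, which is nonnegative
when $|z|$ is below some fixed threshold. The set $\Omega$ lies in the
$\delta$-neighborhood of $F$, and $z_v=0$ on $F$. So, for small
$\delta$ and $\cU$, we have $\pi w\in\Omega\subset O$ and $g_w$ is
convex on $\Omega$. Finally $\psi\ge1$ on $\Omega$, and by
\eqref{zbounds} we may take $c=\varepsilon/A^2$.
\end{proof}

The second step is to find many $w$ for which these minorants are
compatible with that of $v$.

\begin{lem}\label{compatible}
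There is $\eta_0>0$ such that the following holds for $0<\eta<\eta_0$.
Let $w_\tau$ be a smooth curve, everywhere tangent to $\cW$, with
$w_0=v$ and $\dot w_0=\xi:=\xi_0+\eta\xi_1$. Then, for all
sufficiently small $\tau>0$,
\begin{equation}\label{strict}
\beta_v<b_{w_\tau}\quad\text{and}\quad\beta_{w_\tau}<b_v
\qquad\text{on }B(p,\rho).
\end{equation}
\end{lem}
\begin{proof}
On $P$ define the normal field $W=UY_\xi-Z_\xi$ and the function
$q=\langle W,Y_\xi\rangle$. By Lemma \ref{jacobi}(3) and (4),
$W=\eta(UY_{\xi_1}-Z_{\xi_1})$ and $\langle W,Y_{\xi_0}\rangle=\eta$.
So there is $A>0$ such that, for small $\eta$,
$$
|W|\le A\eta,\qquad q\ge\eta/2\qquad\text{on }F'.
$$
We also require that $\eta<c/(16A^2)$.

Write $x_\tau=X(w_\tau,x)$, $V=V(w_\tau,x)$ and $D_\tau=b-b_{w_\tau}$.
We first check that
\begin{equation}\label{potential}
\frac{d}{d\tau}\,b_{w_\tau}(x_\tau)=\langle V,\dot x_\tau\rangle.
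\end{equation}
Both sides vanish for $x=p$, because $\dot w_\tau\in\cW_{w_\tau}$.
Along a curve $x(s)$ in $P$, the $s$-derivative of their difference is
$$
\partial_\tau\langle V,\partial_sX\rangle
-\langle V,\nabla_s\partial_\tau X\rangle
=\langle\nabla_\tau V,\partial_sX\rangle,
$$
which is zero by Lemma \ref{jacobi}(1). This proves \eqref{potential}.

In the next estimates, which are uniform in $x\in F'$, we identify
tangent spaces by parallel transport along $\tau\mapsto x_\tau$. We
have
$$
\nabla D_\tau(x_\tau)=\nabla b(x_\tau)-V=\tau W+o(\tau).
$$
Thus \eqref{potential} gives
$\frac{d}{d\tau}[D_\tau(x_\tau)]=q\tau+o(\tau)$. Moreover
$\nabla^2D_\tau\to0$ uniformly on compact sets, so
$\nabla D_\tau(x_s)=\tau W+o(\tau)$ for all $s\in[0,\tau]$. Hence
$D_\tau(x_\tau)-D_\tau(x)=q\tau^2+o(\tau^2)$, and we conclude that
$$
D_\tau(x_\tau)=\tfrac12q\tau^2+o(\tau^2),\qquad
D_\tau(x)=-\tfrac12q\tau^2+o(\tau^2).
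$$
In particular, for small $\tau>0$ and all $x\in F'$,
$$
D_\tau(x)\le-\frac{\eta\tau^2}{8},\qquad
D_\tau(x_\tau)\ge\frac{\eta\tau^2}{8},\qquad
|\nabla D_\tau(x)|,\ |\nabla D_\tau(x_\tau)|\le2A\eta\tau,
$$
and $\|\nabla^2D_\tau\|\le c$ on $B(p,\rho+2)$.

Let $y\in B(p,\rho)$ and $s=d_P(y)$. Taylor's formula at the
projection of $y$ onto $P$ gives
$$
D_\tau(y)\le-\frac{\eta\tau^2}{8}+2A\eta\tau s+\frac c2s^2
\le cs^2-\frac{\eta\tau^2}{8}+\frac{2A^2\eta^2\tau^2}{c}<cs^2.
$$
This is the first inequality in \eqref{strict}. For small $\tau$, the
projection of $y$ onto $P(w_\tau)$ is a point $x_\tau$ with $x\in F'$.
The same computation at that point, applied to $-D_\tau$, gives the
second inequality.
\end{proof}

Fix two different numbers $\eta_1,\eta_2\in(0,\eta_0)$, and let
$w^1_\tau,w^2_\tau$ be corresponding curves as in Lemma
\ref{compatible}. They can be obtained by integrating local sections
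of $\cW$.

\begin{prop}\label{set}
There are a compact convex set $C$, a number $t_0$, and positive
numbers $\tau_j\to0$ such that $d_C$ is pinned at time $t_0$ along
every one of the vectors
$$
v_j=w^1_{\tau_j}\quad(j\text{ odd}),\qquad
v_j=w^2_{\tau_j}\quad(j\text{ even}).
$$
\end{prop}
\begin{proof}
We choose $\tau_j\in(0,1/j)$ inductively so that $v_j\in\cU$, so that
\eqref{strict} holds for $v_j$, and so that
$$
\beta_{v_j}<b_{v_l}\quad\text{and}\quad\beta_{v_l}<b_{v_j}
\qquad\text{on }B(p,\rho),\text{ for all }l<j.
$$
This is possible because the last inequalities hold with $v$ in place
of $v_j$, while $b_w$ and $\beta_w$ depend continuously on $w$,
uniformly on $B(p,\rho)$.

Put $p_j=\pi v_j$ and $g=\sup_jg_{v_j}$. Then $g$ is convex on
$\Omega$, and for every $j$ we have $g\le b_{v_j}$ and $g(p_j)=0$. Let
$C$ be the closure of $\{y\in\Omega:g(y)\le0\}$. It is compact and
convex, and
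\begin{equation}\label{contains}
\Omega\cap\{b_{v_j}\le0\}\subset C\qquad\text{for all }j.
\end{equation}

Let $g(y)\le0$, and let $\sigma$ be the geodesic with $\sigma(0)=p_j$
and $\sigma(1)=y$. For small $s>0$, convexity gives
$b_{v_j}(\sigma(-s))\ge g(\sigma(-s))\ge0$. Hence
$\langle v_j,\dot\sigma(0)\rangle\le0$, and
$d(\gamma_{v_j}(t),y)\ge|tv_j-\dot\sigma(0)|\ge t$ for $t\ge0$. Since
$p_j\in C$, this shows that $d_C(\gamma_{v_j}(t))=t$ for all $t\ge0$.

It remains to find $t_0$. Let $\Pi_w(x)=\exp_x(-b_w(x)\nabla b_w(x))$
be the projection onto $\{b_w=0\}$ along gradient lines. We claim that
\begin{equation}\label{shadow}
\Pi_v\big(B(\gamma_v(t),r)\big)\subset\Omega
\qquad\text{for all large }t.
\end{equation}
Let $y_i\in B(\gamma_v(t_i),r)$ with $t_i\to\infty$, and let
$\sigma_i$ be the gradient line of $b$ with $\sigma_i(0)=\Pi_v(y_i)$.
The function $s\mapsto d(\sigma_i(s),\gamma_v(s))$ is convex, and
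bounded for $s\le0$, so it is nondecreasing. It is at most $2r$ at
$s=b(y_i)\in[t_i-r,t_i+r]$. Hence a subsequence of $(\sigma_i)$
converges to a geodesic which stays within $2r$ of $\gamma_v$ for all
times. Its initial point belongs to $P\cap B(p,2r)\subset\Omega$. As
$\Omega$ is open, \eqref{shadow} follows.

Fix $t_0\ge r$ satisfying \eqref{shadow}. By continuity and
compactness, $\Pi_{v_j}$ maps $B(\gamma_{v_j}(t_0),r)$ into $\Omega$
for all large $j$, and hence for all $j$ after discarding an even
number of initial terms. For $x$ in this ball we have
$b_{v_j}(x)\ge0$, and $\Pi_{v_j}(x)\in C$ by \eqref{contains}.
Therefore $d_C(x)\le d(x,\Pi_{v_j}(x))=b_{v_j}(x)$.
\end{proof}

\begin{thm}\label{main}
Let $M$ be a finite-dimensional Cartan-Hadamard manifold which is not
flat, and let $r>0$. There are a compact convex set $C\subset M$, a
vector $v\in SM$ and a number $t_0$ with the following property. For
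every regularizer $T$ of range $r$ and all but countably many
$a\in\R$, the function $T(d_C+a)$ is not twice differentiable at
$\gamma_v(t)$ for any $t>t_0$. If $T$ commutes with the addition of
constants, this holds for every $a$.
\end{thm}
\begin{proof}
Take $v$ as above, and $C$, $t_0$, $(v_j)$ as in Proposition
\ref{set}. The functions $\theta_{v_j}$ are monotone, so outside a
countable set of values of $a$ all of them are continuous. If $T$
commutes with the addition of constants they are continuous
everywhere. Let $a$ be a common point of continuity and put
$u=T(d_C+a)$. By Proposition \ref{rigidity},
\begin{equation}\label{forced}
\nabla u(\gamma_{v_j}(t))=\dot\gamma_{v_j}(t)
\qquad\text{for all }j\text{ and all }t>t_0.
\end{equation}

Suppose that $u$ is twice differentiable at $x=\gamma_v(t)$, where
$t>t_0$. This means that $\nabla u$ exists near $x$ and is
differentiable at $x$; its covariant derivative $H$ at $x$ is then
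symmetric. By \eqref{forced}, $\nabla u(x)=\dot\gamma_v(t)$. By Lemma
\ref{jacobi}(2), the derivative of $w\mapsto\dot\gamma_w(t)$ in a
direction $\xi\in\cW_v$ is $(Y_\xi(x),Z_\xi(x))$. Taking difference
quotients in \eqref{forced} along odd $j$ and along even $j$, we get
$$
HY_\xi(x)=Z_\xi(x)\qquad\text{for }\xi=\xi_0+\eta_1\xi_1
\text{ and for }\xi=\xi_0+\eta_2\xi_1.
$$
By linearity the same is true for $\xi_0$ and $\xi_1$. Then
\eqref{pairing} reads
$$
1=\langle HY_{\xi_0}(x),Y_{\xi_1}(x)\rangle
-\langle Y_{\xi_0}(x),HY_{\xi_1}(x)\rangle=0,
$$
which is absurd.
\end{proof}

\begin{cor}\label{equivalence}
For a finite-dimensional Cartan-Hadamard manifold $M$ the following
are equivalent:
\begin{enumerate}
\item $M$ has a regularizer, of some range, all of whose values are
twice differentiable.
\item For every $r>0$, $M$ has a regularizer $T$ of range $r$ such
that $Tf\in C^\infty(M)$ and $|Tf-f|\le r$ for all $f\in\cC(M)$.
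\item $M$ is isometric to Euclidean space.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem \ref{main} gives $(1)\Rightarrow(3)$, convolution with a
mollifier gives $(3)\Rightarrow(2)$, and $(2)\Rightarrow(1)$ is
trivial.
\end{proof}

\section{Some applications}

Although the proof takes place along infinite rays, the obstruction is
also present on compact manifolds, provided that convexity is
understood locally.

\begin{cor}
Let $N$ be a complete finite-dimensional manifold of nonpositive
curvature whose injectivity radius exceeds $3r$. Suppose that a map
$S:C(N)\to C^2(N)$ fixes the constants and satisfies:
\begin{enumerate}
\item $Sf(x)\le Sg(x)$ whenever $f\le g$ on $B(x,r)$;
\item $\nabla^2Sf(x)\ge0$ whenever $f$ is convex along all geodesic
segments in $B(x,2r)$.
\end{enumerate}
Then $N$ is flat.
\end{cor}
\begin{proof}
Let $M\to N$, $x\mapsto\bar x$, be the universal covering. Given
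$f\in\cC(M)$ and $x\in M$, transplant $f|_{B(x,2r)}$ to
$B(\bar x,2r)$, extend it to a function $\bar f\in C(N)$, and put
$Tf(x)=S\bar f(\bar x)$. By (1) this does not depend on the extension,
and $Tf(y)=S\bar f(\bar y)$ for all $y\in B(x,r)$. So $Tf$ is $C^2$,
and it is convex by (2). Conditions (R1) and (R2) follow from (1).
Comparison with the constants $f(x)\pm r$ gives $|Tf-f|\le r$, and
Corollary \ref{equivalence} applies.
\end{proof}

On some functions a regularizer has no effect at all.

\begin{cor}\label{fixed}
Let $C\subset M$ be a nonempty closed convex set which is a union of
closed horoballs. If a regularizer $T$ of range $r$ commutes with the
addition of constants, then $Td_C-d_C$ is locally constant on
$\{d_C>r\}$.
\end{cor}
\begin{proof}
Write a point of this set as $\gamma_w(t)$, where $\pi w$ is its
projection onto $C$ and $t>r$. Then $d_C(\gamma_w(s))=s$ for all
$s\ge0$. A horoball in $C$ containing $\pi w$ has outer normal $w$
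there, so it is $\{b_w\le0\}$. Hence $d_C\le\max\{b_w,0\}$, and $d_C$
is pinned along $w$ at time $r$. By Proposition \ref{rigidity} and
\eqref{calibrated}, $Td_C$ and $d_C$ have the same gradient at
$\gamma_w(t)$.
\end{proof}

\begin{ex}
Let $M$ be the hyperbolic plane and let $\kappa:\R\to[0,1/2]$ be
measurable. Let $\sigma$ be a unit speed $C^{1,1}$ curve with geodesic
curvature $\kappa$ almost everywhere. Since
$\nabla^2e^{b_w}=e^{b_w}\operatorname{Id}$, the function
$\phi=e^{b_w}\circ\sigma$ satisfies $\phi''\ge\phi/2$. Taking $w$
normal to $\sigma$, we see that $\sigma$ is properly embedded and
meets each tangent horodisc only at the point of tangency. So $\sigma$
bounds a convex set $C$ which is a union of horodiscs. For almost
every $s$, the nonzero eigenvalue of $\nabla^2d_C$ at distance $t$
from $\sigma(s)$ along the outer normal is
$$
\frac{\kappa(s)+\tanh t}{1+\kappa(s)\tanh t}.
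$$
Let $\kappa$ take each of the values $0$ and $1/2$ on a set of
positive measure in every interval. Then, for every $T$ as in
Corollary \ref{fixed}, the function $Td_C$ is $C^2$ on no nonempty
open subset of $\{d_C>r\}$. Here one set $C$ serves for all ranges.
\end{ex}

We finish by showing that Corollary \ref{equivalence} depends both on
the exact preservation of convexity and on the sublinear growth in
(R3). The construction simply combines inf-convolution with a
mollification in the manner of Greene and Wu. Let
$\varphi=(1+d(x_0,\cdot)^2)^{1/2}$, a smooth function with positive
definite Hessian.

\begin{prop}\label{sharp}
Let $r,\varepsilon>0$, and let $\mu:M\to(0,\infty)$ be continuous.
There is a map $S:\cC(M)\to C^\infty(M)$ satisfying {\rm(R1)} and
{\rm(R2)} such that
$$
|Sf-f|\le\varepsilon,\qquad\nabla^2Sf\ge-\mu
\qquad\text{for all }f\in\cC(M).
$$
In particular, if $\mu$ is the least eigenvalue of
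$\varepsilon\nabla^2\varphi$, then $Tf=Sf+\varepsilon\varphi$ is
convex and $C^\infty$, $T$ satisfies {\rm(R1)} and {\rm(R2)}, and
$|Tf-f|\le\varepsilon(2+d(x_0,\cdot))$.
\end{prop}
\begin{proof}
Let $\lambda=\min\{r/4,\varepsilon\}$ and $u=f_\lambda$. By \cite{AF1}
and Lemma \ref{basic}, $u$ is convex, $C^1$ and $1$-Lipschitz. Locally
it is an infimum of functions whose Hessians are bounded independently
of $f$. So $u$ is locally semiconcave as well as convex, and
$\nabla u$ is locally Lipschitz with constants independent of $f$
\cite[Theorem 1.5]{AF2}.

Identify $M$ with $\R^n$ by $\exp_{x_0}$. Take a locally finite smooth
partition of unity $(\chi_i)$ with compact supports, let $u_i$ be the
Euclidean mollification of $u$ at a scale $\varepsilon_i$, and put
$Sf=\sum_i\chi_iu_i$. Then
$$
\nabla^2Sf(e,e)=\sum_i\Big(\chi_i\nabla^2u_i(e,e)
+2\,d\chi_i(e)\,d(u_i-u)(e)+(u_i-u)\nabla^2\chi_i(e,e)\Big).
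$$
As $\varepsilon_i\to0$ we have $u_i-u\to0$ in $C^1$ on the support of
$\chi_i$, uniformly in $f$. Also $\nabla^2u_i\ge-O(\varepsilon_i)$
there. Indeed, $\nabla^2u=\partial^2u-\Gamma\,\partial u\ge0$ almost
everywhere, and mollification commutes with multiplication by the
Christoffel symbols $\Gamma$ up to an error $O(\varepsilon_i)$. Hence
all the required properties hold if the $\varepsilon_i$ are small
enough, and they can be chosen independently of $f$.
\end{proof}

\begin{rem}
If $C$ is compact and convex, then $\varphi-d_C$ is bounded. With $S$
as in the last sentence of Proposition \ref{sharp} and
$\varepsilon<1$, the $C^\infty$ functions
$(1-\varepsilon)Sd_C+\varepsilon\varphi$ are convex, and they converge
uniformly to $d_C$ as $\varepsilon\to0$. Thus the functions in Theorem
\ref{main} can be smoothed one at a time, although no regularizer
smooths all of them. We do not know whether Corollary
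\ref{equivalence} remains true when either (R1) or (R2) is dropped.
\end{rem}

\end{document}
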